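# Worst-Case Efficiency of the Pseudo-Likelihood for the Concentrated Unimodal Multivariate von Mises Distribution

Claude

*Autonomous unpublished manuscript*

The multivariate von Mises distribution is commonly fitted by maximum pseudo-likelihood, with the matrix $P=\operatorname{diag}(\boldsymbol\kappa)-\Lambda$ assumed positive definite. We ask how much asymptotic precision this can cost relative to maximum likelihood. We fix the number of angles $p$, let all concentrations tend to infinity, and take the worst case over $P$. The normal approximation suggests that nothing is lost in this regime. We prove that the worst-case efficiency has exact order $1/p$, and that it equals $0.7796\ldots$ for $p=2$. However, all but $p$ of the $p(p+1)/2$ parameter directions keep an efficiency above an absolute constant. In the same regime, a closed-form weighted score matching estimator has efficiency above an absolute constant in every direction and every dimension. The proofs rest on a dimension-free variance inequality for quartic polynomials under convex $\varphi^4$ measures.

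## 1. INTRODUCTION

Vectors of angles describe protein conformations, branching neurons and many other objects studied in directional statistics.[1] A standard model for them is the multivariate von Mises distribution.[2,3] Its normalization term is hard to compute, so its parameters are usually learned by maximizing the pseudo-likelihood.[4]

Rodriguez-Lujan, Larrañaga and Bielza[5] use this estimator with a Frobenius norm penalty. They restrict the model to positive definite $P=\operatorname{diag}(\boldsymbol\kappa)-\Lambda$, which guarantees unimodality.[6] They argue that the extra precision of maximum likelihood is not worth its cost, and they leave the analytical study of the estimator as future work. This suggests a question: *how much precision can the pseudo-likelihood lose when $P$ is positive definite?*

Earlier work points to a small loss. High efficiencies were found numerically in low dimension.[3] Mardia et al.[7] proved that pseudo-likelihood and likelihood have the same maximizer in closed exponential families. These include the normal family, which approximates the von Mises family at high concentration. The related score matching method[8] has also been adapted to this model.[9] Koehler et al.[10] bound the efficiency of score matching through isoperimetric and smoothness constants, which depend on the parameter. We know of no efficiency bound that is uniform in $P$.

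Let $e_p^*$ be the worst asymptotic efficiency of the pseudo-likelihood over positive definite $P$, in the limit $\min_j\kappa_j\to\infty$ with $p\ge2$ fixed. We prove that

$$
\frac cp\le e_p^*\le\frac1{1+\gamma(p+1)},\qquad \gamma=\frac{\Gamma(1/4)^4}{16\pi^2}-1=0.0942\ldots \tag{1}
$$

with an absolute constant $c>0$, and that the upper bound is an equality for $p=2$. The loss occurs for nearly singular $P$. There the concentrated distribution has quartic rather than normal directions, and these carry information that the pseudo-likelihood does not use.

We obtain two more results in the same limit. The loss is at most a constant factor when measured by the Kullback–Leibler (KL) divergence, the criterion used in Ref. 5. Also, the factor $p$ can be removed by an estimator that only solves a linear system.

Section 2 defines the estimators and their efficiency. Section 3 proves dimension-free inequalities for a quartic model and reduces the problem to that model. Section 4 contains the efficiency theorems, and Section 5 lists open questions.

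## 2. THE MULTIVARIATE VON MISES DISTRIBUTION

### 2.1. Density Function

For $\theta\in(-\pi,\pi]^p$, let $s=(\sin\theta_1,\dots,\sin\theta_p)^T$. For a symmetric matrix $B$, define

$$
T_B(\theta)=\tfrac12s^TBs+\tfrac12\sum_jB_{jj}(1-\cos\theta_j)^2 .
$$

The distribution with mean $\mu=0$, concentrations $\kappa_j>0$ and symmetric zero-diagonal matrix $\Lambda=(\lambda_{jl})$ has density

$$
f_P(\theta)\propto\exp\Big\{\sum_j\kappa_j\cos\theta_j+\tfrac12s^T\Lambda s\Big\}\propto\exp\{-T_P(\theta)\}.
$$

It is thus an exponential family with natural parameter $P$, of dimension $D=p(p+1)/2$. We allow $P$ to be positive semidefinite. The efficiencies below are continuous in $P$, so this changes no infimum.

### 2.2. Parameter Learning

Given independent observations $\theta^{(1)},\dots,\theta^{(N)}$, both estimators that we study solve equations of the form

$$
\sum_{i=1}^N(\mathcal GT_B)(\theta^{(i)})=0\quad\text{for all symmetric }B, \tag{2}
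$$

where the operator $\mathcal G$ depends on the unknown $P$. Let $\mathbb E_j$ be the conditional expectation given all angles except $\theta_j$. The maximum pseudo-likelihood estimator corresponds to

$$
\mathcal G_{PL}\,t=\sum_j(t-\mathbb E_jt).
$$

The *covariance-weighted score matching estimator* corresponds to

$$
\mathcal G_{W}\,t=\nabla T_P^TA\,\nabla t-\operatorname{tr}(A\nabla^2t),\qquad A=\mathbb E[ss^T], \tag{3}
$$

with $A$ replaced by its sample version. Equation (2) is then linear in $P$. The idea of weighting score matching by a matrix is known.[11,12] Our contribution is the uniform guarantee for this particular weight.

### 2.3. Efficiency

In both cases $\mathbb E_P[\mathcal GT_B]=0$ for every $P$. Differentiating this identity shows that the sensitivity matrix of Equation (2) is $\operatorname{Cov}(\mathcal GT_B,T_{B'})$, which is positive definite. The sandwich formula[13] then gives the asymptotic covariance $\mathcal V$ of the estimator.

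Let $\mathcal I$ be the Fisher information. The *efficiencies* $e_1\le\dots\le e_D$ are the eigenvalues of $\mathcal I^{-1}\mathcal V^{-1}$. By the sandwich formula, they are the squared canonical correlations between the spaces $\{T_B\}$ and $\{\mathcal GT_B\}$. In particular, if $\Pi$ is the orthogonal projection onto the second space,

$$
e_1=\min_{B\neq0}\frac{\operatorname{Var}(\Pi T_B)}{\operatorname{Var}(T_B)}. \tag{4}
$$

This is the smallest ratio of the asymptotic variance of maximum likelihood to that of the estimator, over all linear functions of $P$. We denote it by $e_{PL}(P)$ or $e_W(P)$, and we set

$$
e_p^*=\lim_{t\to\infty}\ \inf\{e_{PL}(P):P\succ0,\ \min_j\kappa_j\ge t\}.
$$

Three practical modifications leave $\mathcal V$ unchanged:

- Estimating $A$ has no first-order effect, because Equation (3) is unbiased for every fixed $A$.
- Centering at the sample circular mean has none, because $f_P$ and $\mathcal GT_B$ are even, so that $\mathbb E[\nabla\mathcal GT_B]=0$.
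- A fixed Frobenius norm penalty is Lipschitz, so it moves the estimator by only $O_P(1/N)$.

Our results therefore also cover the penalized estimator of Ref. 5.

## 3. THE QUARTIC MODEL

From now on, $c$ and $C$ denote positive absolute constants, while $c_p$ and $C_p$ may depend on $p$. Their values can change between lines.

### 3.1. Dimension-Free Inequalities

Let $R\succeq0$ and $g_1,\dots,g_p>0$. Consider the probability measure $\nu\propto e^{-V}$ on $\mathbb R^p$, where

$$
V(x)=\tfrac12x^TRx+\sum_jg_jx_j^4 .
$$

Write $\Sigma$ for its covariance matrix, $\sigma_j^2=\Sigma_{jj}$, and

$$
J=\mathbb E[\nabla^2V]=R+\operatorname{diag}(m_j),\qquad m_j=12g_j\sigma_j^2 .
$$

We use four standard facts about a smooth log-concave density proportional to $e^{-V}$.

(i) If $\nabla^2V\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$.[14]

(ii) Every polynomial of degree at most four satisfies $\|f\|_{6}\le C\|f\|_{1}$, in any dimension.[15]

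(iii) Marginals and convolutions remain log-concave, and a univariate log-concave density with variance $\sigma^2$ is at most $1/\sigma$.[16]

(iv) For all vectors $u,v$, we have $(u\cdot v)^2\le\operatorname{Var}(u\cdot x)\;v^T\mathbb E[\nabla^2V]v$. This is the Cramér–Rao inequality, and it gives $J^{-1}\preceq\Sigma$.

The next result reverses (iv) up to a constant. Its proof iterates the duplication of variables used for correlation inequalities in statistical mechanics.[17]

**PROPOSITION 1.** *Every polynomial $f$ of degree at most four satisfies*

$$
\operatorname{Var}_\nu f\le C\,\mathbb E_\nu[\nabla f^TJ^{-1}\nabla f].
$$

*In particular, $J^{-1}\preceq\Sigma\preceq CJ^{-1}$.*

*Proof.* Let $L=\max_j\sigma_j^2/(J^{-1})_{jj}$, so that $1\le L<\infty$. We prove the inequality with constant $CL^{9/10}$. Taking $f=x_j$ then gives $L\le CL^{9/10}$, so $L$ is bounded by an absolute constant and the proposition follows.

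*Step 1: Duplication.* Set $V_0=V$ and $f_0=f$. Given an even convex potential $V_{i-1}$, draw $X,X'$ independently from $\nu_{i-1}\propto e^{-V_{i-1}}$. Put $Y_i=(X+X')/2$ and $Z_i=(X-X')/2$. Conditionally on $Y_1,\dots,Y_i$, the vector $Z_i$ has law $\nu_i\propto e^{-V_i}$, where

$$
V_i(x)=V_{i-1}(x+Y_i)+V_{i-1}(x-Y_i).
$$

This potential is again even and convex. The function $f_i(x)=f_{i-1}(Y_i+x)-f_{i-1}(Y_i-x)$ is odd, so it has mean zero under $\nu_i$. Since $f_i(Z_i)=f_{i-1}(X)-f_{i-1}(X')$, induction gives

$$
\operatorname{Var}_\nu f=2^{-i}\,\mathbb E[\operatorname{Var}_{\nu_i}f_i].
$$

The potential $V_i(x)$ is the sum of the $2^i$ terms $V(x\pm Y_1\pm\dots\pm Y_i)$. Likewise, $f_i(x)$ is a sum of $2^i$ terms $\pm f(\pm(x\pm Y_1\pm\dots\pm Y_i))$. Given $Y_1,\dots,Y_{i-1}$, both $Z_i+Y_i$ and $Z_i-Y_i$ have law $\nu_{i-1}$. Hence every point $Z_i\pm Y_1\pm\dots\pm Y_i$ has unconditional law $\nu$.

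We stop at $i=12$ and set $\omega_j=\sigma_j^{-2}\sum_{i\le12}Y_{ij}^2$. Averaging over the signs gives

$$
2^{-12}\nabla^2V_{12}\succeq R+\operatorname{diag}(m_j\omega_j)=:J_\omega .
$$

Apply (i) to $\nu_{12}$ and use the convexity of the quadratic form. We find that $\operatorname{Var}_\nu f$ is at most an average of terms

$$
\mathbb E[\nabla f(X)^TJ_\omega^{-1}\nabla f(X)],
$$

in each of which $X\sim\nu$, possibly dependent on $\omega$.

Put $F=J^{-1}\nabla f(X)$, so that $\nabla f(X)=RF+\operatorname{diag}(m_j)F$. The Cauchy–Schwarz inequality gives

$$
\nabla f(X)^TJ_\omega^{-1}\nabla f(X)\le F^TRF+\sum_j m_jF_j^2/\omega_j .
$$

By (ii), $\mathbb E[F_j^2/\omega_j]\le C\,\mathbb E[F_j^2]\,\|\omega_j^{-1}\|_2$. Since $F^TJF=\nabla f^TJ^{-1}\nabla f$, it remains to show that $\|\omega_j^{-1}\|_2\le CL^{9/10}$.

*Step 2: Small values of $\omega_j$.* The variable $Y_{1j}$ is log-concave with variance $\sigma_j^2/2$. By (iii),

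$$
\Pr(\omega_j\le t)\le C\sqrt t. \tag{5}
$$

For a second bound, let $\tau_i^2$ be the variance of the $j$th coordinate under $\nu_i$. Put $v=J^{-1}\mathbf e_j$ and $a=v_j=v^TJv$, where $\mathbf e_j$ is the $j$th coordinate vector. The polynomial $h=v^T\nabla^2V\,v/a$ is nonnegative and has mean one under $\nu$. Applying (iv) to $\nu_i$ yields

$$
a/\tau_i^2\le\sum_{\pm}\mathbb E\big[h(Z_i\pm Y_1\pm\dots\pm Y_i)\mid Y_1,\dots,Y_i\big].
$$

By Jensen's inequality and (ii), $\|a/\tau_i^2\|_6\le C$ for $0\le i<12$. Thus $\Pr(\tau_i^2<a/u)\le Cu^{-6}$ for all $u>0$.

When $\tau_{i-1}^2\ge a/u$, fact (iii) bounds the conditional probability of $|Y_{ij}|\le\sigma_j\sqrt t$ by $C\sqrt{Ltu}$. Conditioning twelve times and choosing $u=(Lt)^{-1/2}$, we obtain

$$
\Pr(\omega_j\le t)\le Cu^{-6}+C(Ltu)^6\le C(Lt)^3. \tag{6}
$$

Finally, use (6) for $t\le L^{-6/5}$ and (5) for larger $t$:

$$
\mathbb E[\omega_j^{-2}]=2\int_0^\infty t^{-3}\Pr(\omega_j\le t)\,dt\le CL^{9/5}. \qquad\square
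$$

With $\Sigma$ in place of $J^{-1}$, the inequality is an instance of the Kannan–Lovász–Simonovits problem.[18,19] We need the stronger form with $J^{-1}$. That form is false for general log-concave laws, since a smoothed uniform law can have unit variance and arbitrarily large $J$.

We now use the standardized coordinates $z=\Sigma^{-1/2}x$ and write $U(z)=V(x)$. For a polynomial vector field $F(z)$, define

$$
\delta F=F\cdot\nabla U-\operatorname{div}F .
$$

Integration by parts gives $\mathbb E[f\,\delta F]=\mathbb E[\nabla f\cdot F]$. In particular, $\delta F$ has mean zero.

**PROPOSITION 2.** *In the coordinates $z$, let $f$ be a polynomial of degree at most four and $F$ a polynomial field of degree at most three. Let $d\in\mathbb R^p$. Then*

$$
\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2,\qquad \|\delta F\|_2^2\le C\,\mathbb E|F|^2,\qquad \operatorname{Var}\Big(\sum_jd_jg_jx_j^4\Big)\le C|d|^2 .
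$$

*Proof.* The first bound follows from Proposition 1 and $J^{-1}\preceq\Sigma$.

For the third, Proposition 1, $J\succeq\operatorname{diag}(m_j)$ and (ii) bound the variance by $C\sum_jd_j^2g_j\sigma_j^4$. Moreover, $\sigma_j^2\le C/m_j$, that is, $g_j\sigma_j^4\le C$.

For the second, integration by parts gives

$$
\|\delta F\|_2^2=\mathbb E\operatorname{tr}\big((\nabla F)^2\big)+\mathbb E[F^T\nabla^2U\,F].
$$

With $G=\Sigma^{1/2}F$, the last term equals $\mathbb E[G^TRG]+12\sum_jg_j\mathbb E[x_j^2G_j^2]$. By (ii) it is at most $C\,\mathbb E[G^TJG]$, and hence at most $C\,\mathbb E|F|^2$ because $J\preceq C\Sigma^{-1}$.

Let $b_k$ be the best constant in $\mathbb E|\nabla f|^2\le b_k\|f\|_2^2$ for polynomials of degree at most $k$. Then $b_0=0$. For fields of degree at most $k\le3$, we have shown that $\|\delta F\|_2^2\le(b_k+C)\mathbb E|F|^2$. The inequality

$$
\mathbb E|\nabla f|^2=\mathbb E[f\,\delta\nabla f]\le\|f\|_2\|\delta\nabla f\|_2
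$$

now gives $b_{k+1}\le b_k+C$. Hence $b_3\le C$. $\square$

### 3.2. High-Concentration Approximation

We return to the torus. Let $K=\operatorname{diag}(\boldsymbol\kappa)$ and choose

$$
R=K^{-1/2}PK^{-1/2},\qquad g_j=\frac1{8\kappa_j},\qquad x=K^{1/2}\theta .
$$

Then $R$ has unit diagonal. We keep the notation $\nu,\Sigma,z,U$ and add

$$
y_j=g_j^{1/4}x_j,\qquad \tilde x=K^{1/2}s,\qquad r_j=\Sigma^{-1/2}\mathbf e_j,\qquad \varepsilon_j=\kappa_j^{-1/4},\qquad \varepsilon=\max_j\varepsilon_j .
$$

Note that $\partial/\partial x_j=r_j\cdot\nabla_z$.

The dimension $p$ is fixed and $\varepsilon$ is small. In this subsection and in Section 4, $h=O(\eta)$ for a function $h$ means $|h|\le C_p\eta(1+|z|)^{C}$ wherever $h$ is defined. All such bounds are uniform in $P\succeq0$, whatever the ratios between the concentrations.

We index the statistics $T_B$ by symmetric matrices $M$, through

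$$
B=K^{1/2}\bar BK^{1/2},\qquad\bar B=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad d_j=\bar B_{jj}=r_j^TMr_j, \tag{7}
$$

and we define the polynomial

$$
t_M=\tfrac12z^TMz+\sum_jd_jy_j^4 .
$$

**PROPOSITION 3.**

*(a) For $\|M\|_F\le1$, we have $T_B=t_M+O(\varepsilon)$. Also $T_P=U+O(\varepsilon)$. Both estimates hold for the first two derivatives in $z$ as well.*

*(b) A polynomial in $z$ of bounded degree and bounded coefficients has expectations under $f_P$ and under $\nu$ that are bounded and differ by $O(\varepsilon)$.*

*(c) $c_p\|M\|_F^2\le\operatorname{Var}_\nu t_M\le C_p\|M\|_F^2$.*

*Proof.* Write $U=\frac12z^TQz+\sum_jy_j^4$, with $Q\succeq0$. The identity $\mathbb E[z\cdot\nabla U]=p$ reads $\operatorname{tr}Q+4\sum_j\mathbb Ey_j^4=p$. So $Q$ and the linear forms $y_j$ have bounded coefficients in $z$. Consequently,

$$
\sigma_j\le C_p/\varepsilon_j,\qquad\theta_j=8^{1/4}\varepsilon_jy_j=O(\varepsilon_j),\qquad|r_j|^2\le J_{jj}=1+O(\varepsilon^2). \tag{8}
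$$

By Taylor's theorem, $\tilde x_j-x_j$ and $\frac12\kappa_j(1-\cos\theta_j)^2-y_j^4$ are $O(\varepsilon_j)$, as are their first two derivatives in $y_j$. The matrix $\Sigma^{-1/2}$ is bounded by (8). This proves (a), with $T_P$ corresponding to $M=Q$.

The integral of $e^{-U}$ is at least $c_p$, since $U$ is bounded on the unit ball. It is at most $C_p$, since $U\ge0$ and half of the mass of $\nu$ lies in $|z|^2\le2p$. The convex set $\{U\le1\}$ therefore has bounded volume. It also contains a ball of radius $c_p$ about the origin, so it has bounded diameter. By convexity, $U\ge c_p|z|-1$.

On $(-\pi,\pi]^p$ we have $(x_j-\tilde x_j)^2\le Cy_j^4\le C\kappa_j(1-\cos\theta_j)^2$. Together with $R\preceq pI$, this gives $U\le C_pT_P$. Hence

$$
|e^{-T_P}-e^{-U}|\le|T_P-U|\,e^{-U/C_p}.
$$

Outside this box, $|z|\ge c_p/\varepsilon$. These bounds prove (b).

Finally, the density of $\nu$ in the coordinates $z$ is at least $c_p$ on the unit ball. So the variance of a polynomial controls its nonconstant coefficients, which gives (c). $\square$

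### 3.3. Reduction of the Pseudo-Likelihood Equations

Define the positive operator $\mathcal LM=\frac12(\Sigma^{-1}M+M\Sigma^{-1})$ on symmetric matrices, and set $W_S=\Sigma^{-1}\mathcal L^{-1}S$. In an eigenbasis of $\Sigma^{-1}$, with eigenvalues $\ell_a$,

$$
(W_S)_{ab}=\frac{2\ell_a}{\ell_a+\ell_b}S_{ab}. \tag{9}
$$

Thus $W_S$ has symmetric part $S$, and it satisfies $\|W_S\|_F\le2\|S\|_F$ and $\operatorname{tr}(W_S^2)\le\|S\|_F^2$. Consider the space

$$
\mathcal S=\{\delta(W_Sz):S\text{ symmetric}\}.
$$

Integration by parts gives the identity below, and Proposition 2 then gives the two bounds:

$$
\operatorname{Cov}_\nu\big(\tfrac12z^TSz,\ \delta(W_Sz)\big)=\|S\|_F^2,\qquad c\|S\|_F\le\|\delta(W_Sz)\|_2\le C\|S\|_F. \tag{10}
$$

A link between pseudo-likelihood and score matching was observed by Hyvärinen.[20] We need a version that stays valid as $P$ becomes singular.

**PROPOSITION 4.** *The efficiencies of the pseudo-likelihood differ by $O(\varepsilon)$ from the squared canonical correlations, under $\nu$, between $\{t_M\}$ and $\mathcal S$.*

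*Proof. Step 1: The directions $r_j$.* We have $r_j\cdot\nabla U=(Rx)_j+4g_jx_j^3=(Rx)_j+O(\varepsilon)$. The linear form $(Rx)_j$ has coefficient vector $\mathbb E_\nu[z(Rx)_j]$, and $\mathbb E_\nu[z\,(r_j\cdot\nabla U)]=r_j$. Hence $(Rx)_j=r_j\cdot z+O(\varepsilon)$. Comparing the two estimates, and evaluating the second at $z=r_l$, we get

$$
\Sigma^{-1/2}(\nabla U-z)=O(\varepsilon),\qquad r_j\cdot r_l=R_{jl}+O(\varepsilon). \tag{11}
$$

Let $\Omega=W_{r_jr_j^T}-r_jr_j^T$. This matrix is antisymmetric, so

$$
\delta(\Omega z)=\sum_{a,b}\Omega_{ab}\,z_b\,(\partial_aU-z_a).
$$

In the eigenbasis, $|(r_j)_a|\le\sqrt{\ell_a}$, so that $|\Omega_{ab}|\le\sqrt{\ell_a\ell_b}$ by (9). By (11), $\sqrt{\ell_a}(\partial_aU-z_a)=O(\varepsilon)$. Therefore

$$
(Rx)_j^2-1=\delta(r_jr_j^Tz)+O(\varepsilon)=\delta(W_{r_jr_j^T}z)+O(\varepsilon). \tag{12}
$$

*Step 2: The conditional scores.* Take $\|S\|_F\le1$, and use $M=\mathcal L^{-1}S$ in (7). The matrix $M$ may be large. However, $\bar B=\Sigma^{1/2}W_S\Sigma^{-1/2}$, so that

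$$
|d|^2\le\|\bar B\|_F^2=\operatorname{tr}(W_S^2)\le\|S\|_F^2,\qquad|(\bar Bx)_j|\le\sigma_j|W_Sz|=O(1/\varepsilon_j). \tag{13}
$$

Direct differentiation, with (8) and (13), gives

$$
\frac{\partial T_B}{\partial x_j}=\cos\theta_j\,(\bar B\tilde x)_j+d_j\sqrt{\kappa_j}\,(1-\cos\theta_j)s_j=(\bar Bx)_j+O(\varepsilon),\qquad\frac{\partial^2T_B}{\partial x_j^2}=d_j+O(\varepsilon). \tag{14}
$$

Put $h_j=(\Lambda s)_j/\kappa_j=s_j-\varepsilon_j^2(R\tilde x)_j$. Since $R\tilde x=O(1)$, we have $h_j=O(\varepsilon_j)$. Given the other angles, $\eta_j=\theta_j-\arctan h_j$ is von Mises with mean zero and concentration $\bar\kappa_j=\kappa_j(1+h_j^2)^{1/2}$.

As a function of $\theta_j$, the statistic $T_B$ is a combination of $1$, $\cos\eta_j$ and $\sin\eta_j$. Also $\partial T_P/\partial\theta_j=\bar\kappa_j\sin\eta_j$. With the Bessel ratio $A_1=I_1/I_0$, this gives the exact identity

$$
T_B-\mathbb E_jT_B=\frac{\kappa_jA_1(\bar\kappa_j)}{\bar\kappa_j}\,\frac{\partial T_P}{\partial x_j}\frac{\partial T_B}{\partial x_j}-\kappa_j\big(1-A_1(\bar\kappa_j)\cos\eta_j\big)\frac{\partial^2T_B}{\partial x_j^2}.
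$$

Recall that $|A_1(t)-1+1/(2t)|\le Ct^{-2}$ for $t\ge1$. The first coefficient is therefore $1+O(\varepsilon_j^2)$. It multiplies a product of size $O(1/\varepsilon_j)$, so replacing it by $1$ costs $O(\varepsilon)$. Since $\sqrt{\kappa_j}\,\eta_j=(Rx)_j+O(\varepsilon)$, the second coefficient is $\frac12+\frac12(Rx)_j^2+O(\varepsilon)$.

We sum over $j$ before approximating the first term any further. By (14) and Proposition 3(a),

$$
\nabla_xT_P\cdot\nabla_xT_B=\nabla_zT_P\cdot\Sigma^{-1/2}\nabla_xT_B=\nabla U\cdot W_Sz+O(\varepsilon).
$$

Using $\operatorname{tr}W_S=\sum_jd_j$ and (12), we conclude that

$$
\mathcal G_{PL}T_B=\delta(W_{S'}z)+O(\varepsilon),\qquad S'=S-\tfrac12\sum_jd_jr_jr_j^T. \tag{15}
$$

*Step 3: The map $S\mapsto S'$ has a bounded inverse.* Define $\mathcal AM=(r_j^TMr_j)_j$, so that $d=\mathcal A\mathcal L^{-1}S$. For small $\varepsilon$ and every symmetric $M$,

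$$
|\mathcal AM|^2\le\tfrac32\sum_j|Mr_j|^2=\tfrac32\langle M,\mathcal LM\rangle .
$$

Hence $\mathcal A\mathcal L^{-1}\mathcal A^*$ has operator norm at most $3/2$. By (13), $\mathcal A\mathcal L^{-1}$ has norm at most one. The identity

$$
\mathcal A\mathcal L^{-1}S'=d-\tfrac12\mathcal A\mathcal L^{-1}\mathcal A^*d
$$

therefore gives $|d|\le4\|S'\|_F$, and so $\|S\|_F\le C_p\|S'\|_F$.

Now index $\{T_B\}$ by $M$ and $\{\mathcal G_{PL}T_B\}$ by $S'$. By (15) and Proposition 3, their joint covariance matrix is within $O(\varepsilon)$ of that of $t_M$ and $\delta(W_{S'}z)$ under $\nu$. The two diagonal blocks are bounded and uniformly positive definite, by Proposition 3(c) and (10). The claim follows. $\square$

## 4. ESTIMATOR EFFICIENCY

### 4.1. Lower Bound for the Pseudo-Likelihood

The loss is controlled by the quantity

$$
\Delta(P)=\max_j\sum_lR_{jl}^2=1+\max_j\sum_{l\ne j}\frac{\lambda_{jl}^2}{\kappa_j\kappa_l}.
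$$

Since $|R_{jl}|\le1$, it is at most one plus the maximum degree of the dependency graph. In particular, $\Delta(P)\le p$.

**THEOREM 1.** *There are an absolute constant $c>0$ and thresholds $\kappa_*(p)$ with the following property. If $P\succeq0$ and $\min_j\kappa_j\ge\kappa_*(p)$, then*

$$
e_{PL}(P)\ge c/\Delta(P),
$$

*and at most $p$ of the $D$ efficiencies of the pseudo-likelihood are smaller than $c$.*

*Proof.* By Proposition 4, we may work under $\nu$, with $\Pi$ the projection onto $\mathcal S$. Let $\|M\|_F=1$ and $d=\mathcal AM$. Proposition 2 and (10) give

$$
\operatorname{Var}t_M\le C(1+|d|)^2,\qquad\|\Pi t_M\|_2\ge c-C|d|. \tag{16}
$$

On the subspace $d=0$, which has codimension at most $p$, the ratio $\|\Pi t_M\|_2^2/\operatorname{Var}t_M$ is thus at least an absolute constant. The min–max principle proves the second claim.

For the first claim, put $S=\sum_jd_jr_jr_j^T$. By (11), for small $\varepsilon$,

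$$
\|S\|_F^2=\sum_{j,l}d_jd_l(r_j\cdot r_l)^2\le2\Delta|d|^2 .
$$

So $\|\delta(Sz)\|_2\le C\sqrt\Delta\,|d|$. By (12), the distance from $\delta(Sz)$ to $\mathcal S$ is $O(\varepsilon)|d|$. Moreover,

$$
\mathbb E[t_M\,\delta(Sz)]=\mathbb E[\nabla t_M\cdot Sz]=|d|^2+4\sum_jd_j^2g_j\mathbb E[x_j^3\,(r_j\cdot z)]=(1+O(\varepsilon))|d|^2 .
$$

These three estimates imply $|d|\le C\sqrt\Delta\,\|\Pi t_M\|_2+O(\varepsilon)$. Combining this with the second inequality in (16) gives

$$
1+|d|\le C\sqrt\Delta\,\|\Pi t_M\|_2+O(\varepsilon).
$$

For small $\varepsilon$, the last term is absorbed by the left side. The first inequality in (16) then yields $\operatorname{Var}t_M\le C\Delta\|\Pi t_M\|_2^2$. $\square$

Theorem 1 has a consequence for evaluation by the KL divergence. With $\mu$ known, $N\cdot\mathrm{KL}(f_P\|f_{\hat P})$ converges in law to a variable with mean $\frac12\sum_i1/e_i$. This mean is $D/2$ for maximum likelihood. Under the assumptions of Theorem 1, for the pseudo-likelihood it is at most $(D+p^2)/(2c)\le3D/(2c)$. Thus this criterion shows only a constant-factor loss, whatever the dimension.

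### 4.2. The Worst Case

The loss appears when the angles nearly satisfy a linear constraint. Let $\mathbf 1$ be the vector of ones. For $P=\kappa\mathbf 1\mathbf 1^T$, each angle fluctuates on the scale $\kappa^{-1/4}$, whereas their sum fluctuates on the scale $\kappa^{-1/2}$.

The constant $\gamma$ comes from the density proportional to $e^{-y^4}$. Its moments are $\mathbb Ey^2=\Gamma(3/4)/\Gamma(1/4)$ and $\mathbb Ey^4=1/4$, so that

$$
\frac{\operatorname{Var}(y^2)}{(\mathbb Ey^2)^2}=1+2\gamma. \tag{17}
$$

**THEOREM 2.** *The bounds (1) hold for every $p\ge2$. The order $1/p$ is also reached with equal concentrations: as $p\to\infty$,*

$$
\limsup_{\kappa\to\infty}\,e_{PL}(\kappa\mathbf 1\mathbf 1^T)\le\frac{1+o(1)}{\gamma p}.
$$

*Proof.* The lower bound follows from Theorem 1. For the upper bounds, let $n=p-1$, $R=\mathbf 1\mathbf 1^T$ and $\kappa_1=\dots=\kappa_n=\kappa\to\infty$. We treat two cases together: $\kappa_p=\kappa^2$, for which we set $\tau=0$, and $\kappa_p=\kappa$, for which we set $\tau=1$.

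In the coordinates $\xi=\sum_jx_j$ and $y=(y_1,\dots,y_n)$, the potential $V$ converges to

$$
\tfrac12\xi^2+V_4(y),\qquad V_4(y)=\sum_{j\le n}y_j^4+\tau\Big(\sum_{j\le n}y_j\Big)^4 .
$$

All moments converge as well. In the limit, $\xi$ is standard normal and independent of $y$. By homogeneity, $V_4$ has a gamma distribution with variance $n/4$.

Let $q=\frac12y^T\operatorname{Cov}(y)^{-1}y$ in the limit law. By symmetry, $q$ is a multiple of $\sum_{j\le n}y_j^2+\tau(\sum_{j\le n}y_j)^2$. It is the limit of statistics $t_M$ whose $\bar B$ is a multiple of $\kappa^{-1/2}\operatorname{diag}(1,\dots,1,\tau)$. The choice $\bar B=R$ gives $t_M=V$. Hence, for every real $\alpha$,

$$
t=\alpha\big(\tfrac12\xi^2+V_4\big)-q
$$

is a limit of statistics $t_M$.

By (10), unit vectors of $\mathcal S$ have the form $\delta F$ with $F$ a linear field of bounded coefficients. Their subsequential limits have the same form. It therefore suffices to project $t$, in the limit law, onto the space of all $\delta F$ with $F$ linear.

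This space contains $\xi^2-1$ and $4V_4-n$. For linear $F$, both $\mathbb E[q\,\delta F]$ and $\mathbb E[V_4\,\delta F]$ equal the trace of the $y$-block of $F$. So, up to additive constants, the projection of $q$ is $V_4$, and the projection of $t$ is $\frac\alpha2\xi^2+(\alpha-1)V_4$.

The residual has variance $\operatorname{Var}q-n/4$. The projection has variance $\alpha^2/2+(\alpha-1)^2n/4$, whose minimum over $\alpha$ is $n/(2(n+2))$. By (4) and Proposition 4,

$$
\limsup_{\kappa\to\infty}e_{PL}\le\Big[1+\frac{2(n+2)}n\Big(\operatorname{Var}q-\frac n4\Big)\Big]^{-1}. \tag{18}
$$

If $\tau=0$, the $y_j$ are independent, and (17) gives $\operatorname{Var}q=n(1+2\gamma)/4$. Then (18) is the upper bound in (1).

If $\tau=1$, the limit law is that of $p$ independent variables with density proportional to $e^{-y^4}$, conditioned to have sum zero. For one unconditioned variable, put $h(y)=y^2-\mathbb Ey^2$ and $\phi(u)=\mathbb Ee^{iuy}$. Since $h$ is even and centered, $|\mathbb E[he^{iuy}]|\le Cu^2$. By Fourier inversion, the conditional mean of $h(y_1)h(y_2)$ is

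$$
\frac{\int\mathbb E[he^{iuy}]^2\,\phi(u)^{p-2}\,du}{\int\phi(u)^p\,du},
$$

which is at most $C/p^2$ in absolute value by Laplace's method. In the same way, the conditional mean of $h(y_1)$ is at most $C/p$ in absolute value, and that of $h(y_1)^2$ tends to $\mathbb Eh^2$. Thus $\operatorname{Var}q=n(1+2\gamma+o(1))/4$, and (18) gives the last claim. $\square$

Table I evaluates the upper bound for two angles and for the dimensions of the bias and variance experiments in Ref. 5.

**Table I.** Upper bound on the worst-case efficiency $e_p^*$.

| $p$ | 2 | 3 | 10 | 50 |
|---|---|---|---|---|
| $1/(1+\gamma(p+1))$ | 0.780 | 0.726 | 0.491 | 0.172 |

For two angles we can describe every possible limit.

**THEOREM 3.** *$e_2^*=1/(1+3\gamma)=0.7796\ldots$*

*Proof.* Only the lower bound remains. Take any sequence of parameters with $\varepsilon\to0$, and express $z=(\xi,\zeta)$ in the eigenbasis of $\Sigma^{-1}$, with $\ell_1\ge\ell_2$. Pass to a subsequence along which $R$, the vectors $r_j$, and the coefficients of $U$ and $y_j$ converge. By (11), $\Sigma^{-1}=R+O(\varepsilon)$.

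If the limit of $R$ is nonsingular, then $\Sigma$ is bounded and the forms $y_j$ tend to zero. The limit law is normal, both spaces in Proposition 4 become the centered quadratic forms, and the efficiency tends to one.

Otherwise, $\ell_1\to2$ and $\ell_2\to0$. By (11), the limit potential is

$$
\tfrac12\xi^2+\tfrac a2\zeta^2+b\zeta^4,\qquad a,b\ge0,
$$

where $\mathbb E\zeta^2=1$ and $a+4b\,\mathbb E\zeta^4=1$. Each $r_j$ tends to $\pm(1,0)$, so $d_j\to M_{11}$. Put $G=a\zeta^2+4b\zeta^4-1$. By (9), the two limit spaces are, modulo constants,

$$
\operatorname{span}\{\xi\zeta,\ \tfrac12\xi^2+\tfrac14G,\ \zeta^2\}\qquad\text{and}\qquad\operatorname{span}\{\xi\zeta,\ \xi^2,\ G\}.
$$

The function $\xi\zeta$ is orthogonal to the other generators. Integration by parts gives $\operatorname{Cov}(\zeta^2,G)=2$ and $\beta:=\operatorname{Var}G=4-2a$. Let $v=\operatorname{Var}(\zeta^2)$.

Project $\alpha(\frac12\xi^2+\frac14G)-\zeta^2$ onto the second space. The residual has variance $v-4/\beta$. The variance of the projection has minimum $32/(\beta(8+\beta))$ over $\alpha$. The limit efficiency $e$ therefore satisfies

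$$
\frac1e=1+\frac{6-a}4\,(w-1),\qquad w=v\Big(1-\frac a2\Big)\ge1 .
$$

It suffices to prove that $w\le w_0:=1+2\gamma$.

If $b=0$, then $w=1$. Otherwise, $\zeta=y/\sqrt m$, where $y$ has density proportional to $e^{-uy^2-y^4}$ for some $u\ge0$, and $m=\mathbb Ey^2$. In this family,

$$
a=2um,\qquad v+1=\frac{1-a}{4m^2},\qquad\frac{dm}{du}=-vm^2 .
$$

Differentiating $w$ with these relations gives

$$
\frac1m\frac{dw}{du}=\frac{(w-1)(2w+2-a)}{1-a}-\frac{2w(2-a-aw)}{(2-a)^2}. \tag{19}
$$

For fixed $w>1$, the right side is strictly increasing in $a\in[0,1)$. Indeed, the first fraction increases, and the derivative of the second has the sign of $4-(1+w)(2+a)<0$.

Moreover, $a$ is strictly increasing in $u$, because it is the second moment of the density proportional to $\exp\{-x^2/2-x^4/(4u^2)\}$. Finally, $w(0)=w_0$ by (17), and $w\to1$ as $u\to\infty$.

Suppose that $w$ exceeded $w_0$ somewhere. Then there would be $u_0<u_1$ with $w(u_0)=w(u_1)=w_0$ and $w'(u_0)\ge0\ge w'(u_1)$. This contradicts the monotonicity in (19). $\square$

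### 4.3. A Closed-Form Estimator with Dimension-Free Efficiency

In the limit, the pseudo-likelihood equations use only linear vector fields. The weight $A$ in Equation (3) keeps the cubic part of $\nabla T_B$, and this is enough to remove the factor $p$. The same inequalities control the sample circular mean, which is the estimator of $\mu$ in Ref. 5.

**THEOREM 4.** *There are an absolute constant $c>0$ and thresholds $\kappa_*(p)$ with the following property. If $P\succeq0$ and $\min_j\kappa_j\ge\kappa_*(p)$, then $e_W(P)\ge c$. Under the same conditions, the sample circular mean has asymptotic efficiency at least $c$ for every linear function of $\mu$.*

*Proof.* In the coordinates $z$, the weight $A$ becomes

$$
\Sigma^{-1/2}\,\mathbb E_P[\tilde x\tilde x^T]\,\Sigma^{-1/2}=I+O(\varepsilon).
$$

By Proposition 3(a), $\mathcal G_WT_B=\delta\nabla t_M+O(\varepsilon)$ for $\|M\|_F=1$. The ratio in (4) is at least the squared correlation of $T_B$ and $\mathcal G_WT_B$. By Proposition 3, this correlation is within $O(\varepsilon)$ of

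$$
\frac{\big(\mathbb E_\nu|\nabla t_M|^2\big)^2}{\operatorname{Var}_\nu(t_M)\,\|\delta\nabla t_M\|_2^2}.
$$

By Proposition 2, each factor in the denominator is at most $C\,\mathbb E_\nu|\nabla t_M|^2$. This proves the first claim.

The circular mean has influence function $(s_j/\mathbb E_P\cos\theta_j)_j$. By (8), $\mathbb E_P\cos\theta_j=1+O(\varepsilon_j^2)$ and $x_j=O(1/\varepsilon_j)$. So, in the coordinates $z$, the influence function is $z+O(\varepsilon)$, and its covariance is $I+O(\varepsilon)$.

In the same coordinates, the location score is $\nabla U+O(\varepsilon)$. Its covariance is $\Sigma^{1/2}J\Sigma^{1/2}+O(\varepsilon)$, which is at most $CI$ by Proposition 1. $\square$

## 5. CONCLUSION AND FUTURE WORK

High concentration and unimodality do not make the pseudo-likelihood fully efficient for the multivariate von Mises distribution. In the high-concentration limit, its worst-case efficiency is $1/(1+3\gamma)$ for two angles and has order $1/p$ in general. The loss is bounded by a constant on dependency graphs of bounded degree, and also when measured by the KL divergence. Covariance-weighted score matching has a dimension-free guarantee in every direction and needs no normalization term.

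Several questions remain. Our absolute constants are not explicit, so Theorem 4 establishes a better worst case than the pseudo-likelihood only for sufficiently large $p$. The thresholds $\kappa_*(p)$ are not explicit either, and we have proved nothing for moderate concentrations or finite samples. Finally, we do not know whether the upper bound in (1) is an equality for $p\ge3$.
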